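# Short Proofs of the Tight Guarantees for Multi-unit Prophet Inequalities and Online Stochastic Knapsack

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Ma and Zhang determined the best possible guarantees, relative to the LP relaxation, for $k$-unit prophet inequalities and online stochastic knapsack. The first is a constant $\gamma_k^*$ defined by a differential equation, and the second is $1/(3+e^{-2})$. We give short, self-contained proofs of both results. For $k$ units, we track the expected number of served queries in excess of each level. These quantities obey a monotone recursion, which shows both that Alaei's Magician is optimal on every instance and that Poisson arrivals are the worst case. No dual solution or splitting of queries is needed. For knapsack, we prove the known invariant by checking one linear inequality, and deduce the guarantee by averaging over a threshold.

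## 1. Introduction

Many allocation problems require accepting or refusing random queries one at a time, under a capacity limit. A standard approach solves a linear program (LP) in which the limit holds only in expectation, and then rounds the solution online. Jiang, Ma and Zhang (2025), henceforth JMZ, found exactly how much this rounding must lose in two basic settings.

**$k$-unit prophet inequalities.** At most $k$ queries can be served. The "Conservative Magician" of Alaei (2014) earns at least a fraction $1-1/\sqrt{k+3}$ of the LP value. JMZ proved that this policy, suitably tuned, is an optimal rounding on every instance, and they identified its worst-case guarantee $\gamma_k^*$.

**Online knapsack.** Each query reveals a size on arrival, and the served sizes must total at most 1. JMZ introduced a "Best-fit Magician" with guarantee $1/(3+e^{-2})$ and proved that no policy does better.

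### 1.1. Scope of this Paper

We reprove Theorems 1–4 of JMZ, which together form their two main results. Our Theorems 1–4 correspond to theirs, as numbered in the arXiv version of October 2023. No result of JMZ is used in our proofs.

As in those theorems, queries are independent and arrive in a fixed order. The policies attaining the two constants need no information about future queries. We do not treat arrival orders that react to realizations, which JMZ discuss in separate remarks.

### 1.2. Contribution of this Paper

The policies and constants are known. Our contribution is the proofs.

**$k$-unit prophet inequalities.** Let $W_t$ be the number of queries served through time $t$. In the coordinates $\mathbb E(W_t-l)^+$, one step of the Magician is an order-preserving map. This observation replaces most of the original argument, and it also bounds how far a given instance is from the worst case.

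**Online knapsack.** Here the simplification is more modest. We keep the invariant discovered by JMZ and shorten both its proof and its application. Their upper bound is already short, and we reproduce it.

| Step | JMZ | This paper |
|---|---|---|
| Feasibility of the Magician | Nested inductions over breakpoints | One monotone recursion |
| Optimality on each instance | Dual solution, complementary slackness | The same recursion |
| Poisson worst case | Splitting via the dual, rational approximation, Euler's error theorem | A convex function lies above its tangents |
| Knapsack invariant | Joint accounting of flows for five classes of sizes | One linear inequality, checked size by size |
| Knapsack guarantee | Integration by parts with two auxiliary thresholds | Averaging over one threshold |

### 1.3. Roadmap

Section 2 defines the problems and discusses techniques and earlier work. Sections 3 and 4 state the $k$-unit and knapsack results. Section 5 gives an extension and Section 6 concludes. The Appendix contains the proofs.

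## 2. Problem Formulations, New Techniques for OCRS

### 2.1. Problem Formulations

Both results concern online contention resolution schemes (OCRS), in the terminology of Feldman et al. (2021). Queries $t=1,\dots,T$ arrive in order, and each is served or refused on arrival.

**Definition 1 ($k$-unit OCRS).** Query $t$ is independently active with probability $p_t\in(0,1]$, where $\sum_t p_t\le k$. Only active queries can be served. A policy is *feasible* if it serves at most $k$ queries. It has *guarantee* $\theta$ if each query, conditional on being active, is served with probability at least $\theta$.

**Definition 2 (Knapsack OCRS).** Query $t$ independently takes size $d\in(0,1]$ with probability $p_t(d)$, for finitely many $d$, and is otherwise inactive. We assume $\sum_{t,d}d\,p_t(d)\le1$. A policy is *feasible* if the served sizes total at most 1. It has *guarantee* $\gamma$ if each query, conditional on each of its possible sizes, is served with probability at least $\gamma$.

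We describe a policy by its *offers*. Let $O_t$ be the event that the policy would serve query $t$ if it were active. This event depends only on earlier realizations and the policy's random bits, so it is independent of the realization of query $t$. Guarantee $\theta$ therefore means $P(O_t)\ge\theta$ for all $t$. In the knapsack problem there is one such event $O_t(d)$ for each size $d$.

### 2.2. Reduction to OCRS Problems

In the reward problem, query $t$ reveals a random reward $r_t\ge0$ and size $d_t$, with $d_t=1/k$ in the $k$-unit case. The LP value is

$$\mathrm{UP}=\max\Big\{\sum_t\mathbb E[r_t\,x_t(r_t,d_t)]\ :\ \sum_t\mathbb E[d_t\,x_t(r_t,d_t)]\le1,\quad 0\le x_t\le1\Big\}.$$

Take an optimal $x$ and declare query $t$ active with probability $x_t(r_t,d_t)$. An OCRS with guarantee $\gamma$ then earns at least $\gamma\cdot\mathrm{UP}$.

The converse is an argument of Lee and Singla (2018). Fix an OCRS instance in which each query has one possible size, and let $\theta$ be its best guarantee. There are finitely many deterministic policies. By the minimax theorem, there are weights $\alpha_t\ge0$ summing to 1 such that every feasible policy satisfies $\sum_t\alpha_tP(t\text{ served}\mid t\text{ active})\le\theta$. Give query $t$ reward $\alpha_t/p_t$ when active and 0 otherwise, where $p_t$ is its probability of being active. Then $\mathrm{UP}=1$, and no policy earns more than $\theta$.

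The tight OCRS guarantees are thus also the tight guarantees relative to the LP.

### 2.3. New Techniques for $k$-unit OCRS

The proof has three steps.

1. An offer of probability $\theta$ must overlap the event $\{W_{t-1}\ge l\}$ in probability at least $(\theta-P(W_{t-1}<l))^+$. The Magician attains this bound for all $l$ at once.
2. The resulting recursion for $\mathbb E(W_t-l)^+$ is monotone. Hence the Magician minimizes all these quantities at all times.
3. The recursion is Euler's method for an ODE with a convex solution. Its iterates therefore stay below that solution, whatever the step sizes $p_t$.

**Comparison to JMZ.** JMZ work with the probability that query $t$ is the $l$-th one served, and they certify optimality by duality. The connection to Euler's method is theirs. They use it to take a limit after a separate splitting lemma has identified the worst case. Here the sign of Euler's error identifies the worst case.

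**Comparison to Wang et al. (2018).** As JMZ report, the constants $\gamma_k^*$ first appeared in that paper, as guarantees under Poisson arrivals. Their optimality, and their validity for arbitrary $p_t$, are due to JMZ.

Our general tools are classical. Comparing $\mathbb E(W-l)^+$ at every level is the stop-loss, or increasing convex, order (Müller and Stoyan 2002). That order-preserving maps commuting with constants do not amplify errors is a principle of Crandall and Tartar (1980).

### 2.4. New Techniques for the Knapsack Setting

The invariant of JMZ has the form $A\le e^{-B}$. This region is not convex, so one cannot verify the invariant for each size and then average. We instead verify that the next state lies below the tangent to the curve at the current value of $B$. That condition is linear, so each size can be treated separately.

To obtain the guarantee, we apply the invariant at a single pair of thresholds $b$ and $1-b$, found by averaging. JMZ pair the same thresholds inside an integral. Similar pairings appear in lower bounds for bin packing (Martello and Toth 1990).

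### 2.5. Further Related Work

**Simple schemes.** Dinev and Weinberg (2023) give a simple $k$-unit OCRS with guarantee $1-O(1/\sqrt k)$. Aminian et al. (2026) give schemes whose output distribution does not depend on the arrival order. Their guarantees are $P(Q<k\mid Q\le k)$ for $k$ units, where $Q\sim\mathrm{Poisson}(k)$, and $1/4$ for knapsack. These results do not recover the tight constants studied here.

**Tight guarantees.** The tutorial of Ma (2024) proves the case $k=1$ and cites JMZ for larger $k$. Jiang et al. (2022) place the OCRS problem in a more general duality framework. Ma et al. (2025) study knapsack under a different arrival model. Their scheme distinguishes only between empty and nonempty knapsacks in which the query fits, as does our analysis. The simplest earlier proofs of Theorems 1–4 that we know are those of JMZ.

## 3. $k$-unit Prophet Inequalities

### 3.1. A Monotone Recursion for the $k$-unit OCRS Problem

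We run Alaei's policy with no capacity limit, and determine afterwards when it is feasible.

**Algorithm 1 ($\theta$-Conservative Magician; Alaei 2014).** Fix $\theta\in[0,1]$. At time $t$, let $j$ be the least integer $j\ge0$ with $P(W_{t-1}\le j)\ge\theta$. Offer if $W_{t-1}<j$, and do not offer if $W_{t-1}>j$. If $W_{t-1}=j$, offer with the probability that makes $P(O_t)=\theta$.

For $u=(u_0,\dots,u_{k-1})\in\mathbb R^k$, define

$$f_0(u)=\theta,\qquad f_l(u)=(u_{l-1}-u_l+\theta-1)^+\quad(1\le l<k),\qquad \Phi_p(u)=u+pf(u).$$

Our recursion is

$$u(0)=0,\qquad u(t)=\Phi_{p_t}(u(t-1)).$$

We write $u^\theta(t)$ when the parameter matters. Vector inequalities are coordinatewise, and $\mathbf 1$ is the all-ones vector. We have $\Phi_p(u)_0=u_0+p\theta$ and

$$\Phi_p(u)_l=\max\{u_l,\ (1-p)u_l+p(u_{l-1}+\theta-1)\}\qquad(l\ge1).$$

These formulas give the following property.

> **(M)** For $p\in[0,1]$, the vector $\Phi_p(u)$ is continuous and nondecreasing in $(u,\theta)$. Moreover, $\Phi_p(u-c\mathbf 1)=\Phi_p(u)-c\mathbf 1$ for every real $c$.

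**Lemma 1.** *Every policy with guarantee $\theta$ satisfies $\mathbb E(W_t-l)^+\ge u_l^\theta(t)$ for all $t$ and all $0\le l<k$. Algorithm 1 satisfies these with equality.*

The proof is in Appendix A.1.

### 3.2. Characterizing the Optimal Policy for a Given $\boldsymbol p$

Feasibility depends only on the last coordinate of the recursion, just before the last query.

**Theorem 1.** *The equation $u^\theta_{k-1}(T-1)=1-\theta$ has a unique solution $\theta^*=\theta^*(\boldsymbol p)$ in $[0,1]$. Algorithm 1 is feasible for every $\theta\le\theta^*$, and no feasible policy has a guarantee larger than $\theta^*$.*

The proof is in Appendix A.2.

**Remarks about Theorem 1.** These translate the theorem into the notation of JMZ.

1. Their program $\mathsf{LP}_k^{\mathsf{OCRS}}(\boldsymbol p)$ maximizes $\theta$ subject to
$$\sum_{l=1}^k x_{l,t}\ge\theta p_t,\qquad 0\le x_{l,t}\le p_t(Y_{l-1,t-1}-Y_{l,t-1}),$$
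where $Y_{0,t}=1$ and $Y_{l,t}=\sum_{\tau\le t}x_{l,\tau}$. A feasible policy gives a solution with $x_{l,t}=P(t\text{ is the }l\text{-th query served})$. Conversely, given a solution, offer with probability $x_{l,t}/[p_t(Y_{l-1,t-1}-Y_{l,t-1})]$ when $W_{t-1}=l-1<k$, reading $0/0$ as 0. By induction $P(W_t\ge l)=Y_{l,t}$, so this policy realizes $x$. Hence the LP value is $\theta^*$.
2. For $l<k$, their candidate solution $x_{l,t}(\theta)$ is the probability that Algorithm 1 serves $t$ as the $l$-th query. The rest of $\theta p_t$ is assigned to $x_{k,t}(\theta)$. Thus $\sum_{t<T}x_{k,t}(\theta)=u^\theta_{k-1}(T-1)$, and their equation for $\theta^*$ is the one above.

### 3.3. Characterizing the Worst-case Distribution

Since $f$ is Lipschitz, there is a unique continuously differentiable function $U=U^\theta:[0,\infty)\to\mathbb R^k$ with

$$U'=f(U),\qquad U(0)=0.$$

It is nondecreasing because $f\ge0$. The next lemma compares every instance directly with $U$. Write $s_t=p_1+\dots+p_t$.

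**Lemma 2.** *Each difference $U_{l-1}-U_l$ is nondecreasing. For every $t$,*

$$U(s_t)-\tfrac12\sum_{\tau\le t}p_\tau^2\,\mathbf 1\ \le\ u(t)\ \le\ U(s_t).$$

The right inequality gives the guarantee, and the left one gives its tightness.

**Theorem 2.** *The equation $U^\theta_{k-1}(k)=1-\theta$ has a unique solution $\gamma_k^*$ in $[0,1]$. Every instance satisfies $\theta^*(\boldsymbol p)\ge\gamma_k^*$. If $\sum_tp_t=k$, then also*

$$\theta^*(\boldsymbol p)\le\gamma_k^*+p_T+\tfrac12\sum_tp_t^2.$$

*Hence $\gamma_k^*=\inf\{\theta^*(\boldsymbol p):\sum_tp_t=k\}$, and the infimum is approached by $p_t=k/T$ as $T\to\infty$.*

The proofs are in Appendices A.3 and A.4.

To see that this is the constant of JMZ, put $y_0=1$, $y_l=U_{l-1}-U_l$ for $1\le l<k$, and $y_k=U_{k-1}$. Then

$$y_l'=(y_{l-1}+\theta-1)^+-(y_l+\theta-1)^+\quad(1\le l<k),\qquad y_k'=(y_{k-1}+\theta-1)^+.\tag{1}$$

Let $t_1=0$, and let $t_{l+1}$ be the first time in $[0,k]$ at which $y_l=1-\theta$, or $k$ if there is none. Each $y_l$ is nondecreasing, so (1) reads as follows on $[0,k]$:

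- Up to time $t_l$, we have $y_l=0$.
- After $t_l$, we have $y_l'=\theta-1+y_{l-1}$.
- For $l<k$, this changes to $y_l'=y_{l-1}-y_l$ after $t_{l+1}$.

This is their piecewise ODE, and our equation is their condition $y_k(k)=1-\theta$. For example, when $k=2$ it becomes $e^{1/\theta-3}=2/\theta-3$, with $\gamma_2^*\approx0.6148$.

JMZ also state the following comparison. It is not needed for Theorems 1–4, but we prove it in Appendix A.5 by adapting Alaei's analysis.

**Proposition 1.** *For every $k\ge2$, we have $\gamma_k^*>1-1/\sqrt{k+3}$.*

## 4. Results for the Knapsack Setting

### 4.1. Algorithm and Interpretation

Let the *load* $X_t$ be the total size served through time $t$, with $X_0=0$.

**Algorithm 2 (Best-fit Magician; JMZ).** Fix $\gamma\in(0,1)$. At time $t$, for each size $d$, choose an offer event $O_t(d)\subseteq\{X_{t-1}\le1-d\}$ of probability exactly $\gamma$. Take the largest values of $X_{t-1}$ first, randomizing at the last value taken.

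**Remarks about Algorithm 2.**

1. Step $t$ is well defined whenever $P(X_{t-1}=0)\ge\gamma$. If all steps are well defined, the policy is feasible and has guarantee $\gamma$.
2. The only consequence of the best-fit order that we use is that the empty knapsack comes last:

$$P\big(O_t(d)\cap\{X_{t-1}=0\}\big)>0\quad\Longrightarrow\quad O_t(d)\supseteq\{0<X_{t-1}\le1-d\}.\tag{2}$$

### 4.2. Guarantee and Tightness

Given $b\in(0,\frac12]$, call a load *light* if it lies in $(0,b]$, *medium* if it lies in $(b,1-b]$, and *heavy* if it exceeds $1-b$. Write $\gamma A_t$, $\gamma B_t$ and $\gamma C_t$ for the probabilities that $X_t$ is light, medium and heavy. The following invariant is due to JMZ.

**Lemma 3.** *If the first $t$ steps of Algorithm 2 are well defined, then $A_t\le e^{-B_t}$ for every $b\in(0,\frac12]$.*

The bound on the expected load supplies a $b$ with $B_t+2C_t\le2$. For this $b$, the invariant shows that the knapsack is empty often enough for the next step.

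**Theorem 3.** *For $\gamma=1/(3+e^{-2})$, Algorithm 2 is well defined on every instance. It is therefore feasible and has guarantee $1/(3+e^{-2})$.*

**Theorem 4.** *For every $\gamma>1/(3+e^{-2})$, there is a knapsack OCRS instance on which no feasible policy has guarantee $\gamma$. Consequently, no online policy earns $\gamma\cdot\mathrm{UP}$ on all instances of online knapsack.*

The proofs are in Appendix B.

## 5. An Extension for the Knapsack Setting

Suppose query $t$ is offered with probability $\gamma_t\le\gamma$. The proof of Lemma 3 uses only (2) and $P(O_t(d))\le\gamma$, so the lemma still holds. Put $m=\mathbb EX_t$. The averaging in Appendix B.2 gives a $b$ with $B_t+2C_t\le2m/\gamma$, and the same convexity step on $[0,2m/\gamma]$ gives

$$P(X_t>0)\le\max\{\gamma+m,\ 2m+\gamma e^{-2m/\gamma}\}.$$

For nonincreasing $\gamma_t$ and $\gamma=\gamma_1$, this is Theorem 5 of JMZ, the estimate behind their unit-density guarantee.

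## 6. Concluding Remarks

The $k$-unit result follows from choosing coordinates in which the Magician's update preserves order. The knapsack result follows from linearizing the invariant and using it at one threshold. Both are tight relative to the LP. The arguments do not determine the tight ratios relative to the prophet's own expected reward.

## References

Alaei S (2014) Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. *SIAM J. Comput.* 43(2):930–972. Preliminary version in FOCS 2011.

Aminian MR, Niazadeh R, Nuti P (2026) Stationary online contention resolution schemes: Theory and applications to Bayesian online resource allocation. arXiv:2603.21532.

Crandall MG, Tartar L (1980) Some relations between nonexpansive and order preserving mappings. *Proc. Amer. Math. Soc.* 78(3):385–390.

Dinev A, Weinberg SM (2023) Simple and optimal online contention resolution schemes for $k$-uniform matroids. arXiv:2309.10078.

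Feldman M, Svensson O, Zenklusen R (2021) Online contention resolution schemes with applications to Bayesian selection problems. *SIAM J. Comput.* 50(2):255–300.

Jiang J, Ma W, Zhang J (2022) Tightness without counterexamples: A new approach and new results for prophet inequalities. arXiv:2205.00588.

Jiang J, Ma W, Zhang J (2025) Tight guarantees for multiunit prophet inequalities and online stochastic knapsack. *Oper. Res.* 73(3):1703–1721. arXiv:2107.02058. Preliminary version in SODA 2022.

Lee E, Singla S (2018) Optimal online contention resolution schemes via ex-ante prophet inequalities. *ESA 2018*.

Ma W (2024) Randomized rounding approaches to online allocation, sequencing, and matching. arXiv:2407.20419.

Ma W, MacRury C, Stein C (2025) Forward-backward contention resolution schemes for fair rationing. arXiv:2502.09521.

Martello S, Toth P (1990) Lower bounds and reduction procedures for the bin packing problem. *Discrete Appl. Math.* 28(1):59–70.

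Müller A, Stoyan D (2002) *Comparison Methods for Stochastic Models and Risks*. Wiley.

Wang X, Truong VA, Bank D (2018) Online advance admission scheduling for services with customer preferences. Preprint.

## Appendix A. Proofs in Section 3

### A.1. Proof of Lemma 1

Put $v_l(t)=\mathbb E(W_t-l)^+$. Since $W_t$ is an integer, $v_{l-1}(t)-v_l(t)=P(W_t\ge l)$ for $l\ge1$.

The quantity $(W_t-l)^+-(W_{t-1}-l)^+$ equals 1 if query $t$ is served while $W_{t-1}\ge l$, and 0 otherwise. By independence,

$$v_l(t)-v_l(t-1)=p_t\,P\big(O_t\setminus\{W_{t-1}<l\}\big)\ \ge\ p_t\big(\theta-P(W_{t-1}<l)\big)^+=p_tf_l(v(t-1)).$$

Thus $v(t)\ge\Phi_{p_t}(v(t-1))$. Since $v(0)=0$, induction and (M) give $v(t)\ge u(t)$.

Under Algorithm 1, $P(O_t)=\theta$, and one of the events $O_t$ and $\{W_{t-1}<l\}$ contains the other. The displayed inequality is then an equality, so $v(t)=u(t)$. ∎

### A.2. Proof of Theorem 1

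By (M), the function $\theta\mapsto\theta+u^\theta_{k-1}(T-1)$ is continuous and strictly increasing. It equals 0 at $\theta=0$ and is at least 1 at $\theta=1$. Hence $\theta^*$ exists and is unique, and

$$\theta\le\theta^*\iff u^\theta_{k-1}(T-1)\le1-\theta.\tag{3}$$

Run Algorithm 1 with $\theta\le\theta^*$. For every $t\le T$, Lemma 1 gives

$$P(W_{t-1}\ge k)\le\mathbb E(W_{T-1}-k+1)^+=u^\theta_{k-1}(T-1)\le1-\theta.$$

So the threshold $j$ is always at most $k-1$, and the policy is feasible.

Conversely, take any feasible policy with guarantee $\theta$. Then $W_{T-1}\le k$, and $O_T$ is almost surely disjoint from $\{W_{T-1}=k\}$. By Lemma 1,

$$1-\theta\ge P(W_{T-1}=k)=\mathbb E(W_{T-1}-k+1)^+\ge u^\theta_{k-1}(T-1).$$

By (3), $\theta\le\theta^*$. ∎

### A.3. Proof of Lemma 2

We show by induction on $l$ that $U_l'$ takes values in $[0,1]$, is nondecreasing, and is 1-Lipschitz. This is clear for $U_0'=\theta$. For $l\ge1$, put $z=U_{l-1}-U_l$. Then

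$$U_l'=(z+\theta-1)^+,\qquad z'=U_{l-1}'-(z+\theta-1)^+,\qquad z'(0)=U_{l-1}'(0)\ge0.$$

Suppose $z'(s)<0$, and let $s_0$ be the last zero of $z'$ before $s$. On $[s_0,s]$ the function $z$ decreases, so the formula for $z'$ shows that $z'$ is nondecreasing there. This contradicts $z'(s)<0=z'(s_0)$.

Hence $z'\ge0$, which is the first assertion of the lemma. It follows that $0\le U_l'\le U_{l-1}'\le1$ and $0\le z'\le1$. So $U_l'=(z+\theta-1)^+$ is nondecreasing and 1-Lipschitz, completing the induction.

Now $\Phi_p(U(s))=U(s)+pU'(s)$. Integrating $0\le U_l'(s+h)-U_l'(s)\le h$ over $h\in[0,p]$ gives

$$U(s+p)-\tfrac12p^2\mathbf 1\le\Phi_p(U(s))\le U(s+p).$$

By (M), if $U(s)-c\mathbf 1\le u\le U(s)$, then

$$U(s+p)-\big(c+\tfrac12p^2\big)\mathbf 1\le\Phi_p(u)\le U(s+p).$$

The second assertion follows by induction on $t$. ∎

### A.4. Proof of Theorem 2

Apply Lemma 2 with $p_t=k/T$ and let $T\to\infty$. It shows that $\theta\mapsto U^\theta_{k-1}(k)$ is a uniform limit of continuous nondecreasing functions vanishing at 0. It therefore has these properties itself, and meets $1-\theta$ at exactly one point $\gamma=\gamma_k^*$ of $[0,1]$.

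For any instance, Lemma 2 gives

$$u^\gamma_{k-1}(T-1)\le U^\gamma_{k-1}(s_{T-1})\le U^\gamma_{k-1}(k)=1-\gamma.$$

By (3), $\theta^*\ge\gamma$. If $\sum_tp_t=k$, then (M), Lemma 2 and the bound $U_{k-1}'\le1$ from its proof give

$$1-\theta^*=u^{\theta^*}_{k-1}(T-1)\ge u^\gamma_{k-1}(T-1)\ge U^\gamma_{k-1}(k-p_T)-\tfrac12\sum_tp_t^2\ge1-\gamma-p_T-\tfrac12\sum_tp_t^2.$$

For $p_t=k/T$, the error term is $(k+k^2/2)/T$, which tends to 0. ∎

### A.5. Proof of Proposition 1

We use the geometric-decay argument of Alaei (2014) in continuous time. Take $\theta=\gamma=\gamma_k^*$. We have $\gamma>0$, and may assume $\gamma<1$. Put $F_l=1-y_l$ and $G_l=\min\{F_l,\gamma\}$. On $[0,k]$ we have $y_k\le1-\gamma$, so (1) becomes $F_l'=G_{l-1}-G_l$ for all $1\le l\le k$.

We claim that $G_{l-1}\le\gamma F_l$ on $[0,k]$. For $l=1$ this says $F_1\ge0$, which follows from $F_1'\ge-F_1$ and $F_1(0)=1$. For $l\ge2$ it holds up to time $t_l$, because $F_l=1$ there. If $t_l<k$, then $G_{l-1}=F_{l-1}$ from time $t_l$ on. The function $h=\gamma F_l-F_{l-1}$ vanishes at $t_l$, and by induction on $l$ it satisfies

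$$h'=(\gamma F_{l-1}-G_{l-2})+(F_{l-1}-\gamma G_l)\ge-h.$$

Hence $h\ge0$, proving the claim.

At time $k$ we have $F_k=\gamma$, so the claim gives successively $F_{k-1}\le\gamma^2,\dots,F_1\le\gamma^k$. Also $\sum_{l=1}^ky_l(k)=U_0(k)=\gamma k$. Therefore

$$g(\gamma):=k(1-\gamma)-(\gamma+\gamma^2+\dots+\gamma^k)\le0.$$

The function $g$ is decreasing on $[0,1]$. For $\varepsilon=1/\sqrt{k+3}$,

$$\varepsilon\,g(1-\varepsilon)=\varepsilon-3\varepsilon^2+(1-\varepsilon)^{k+1}.$$

This is positive for $k\ge6$, because then $\varepsilon\le1/3$. For $k=2,3,4,5$ it exceeds $0.01$, $0.03$, $0.04$ and $0.05$, respectively. Hence $\gamma>1-\varepsilon$. ∎

## Appendix B. Proofs in Section 4

### B.1. Proof of Lemma 3

Fix $b$ and induct on $t$, starting from $A_0=0$. Write $X,A,B$ for $X_{t-1},A_{t-1},B_{t-1}$, and put $\lambda=e^{-B}$. The induction hypothesis is $A\le\lambda$.

Let $w$ equal 1 on light loads, $\lambda$ on medium loads, and 0 on all other loads. Note that $w$ is nonincreasing on $(0,1]$. It suffices to prove

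$$\mathbb E\,w(X_t)\le\gamma\lambda(1+B).\tag{4}$$

Indeed, the left side is $\gamma(A_t+\lambda B_t)$, so (4) gives $A_t\le\lambda(1+B-B_t)\le\lambda e^{B-B_t}=e^{-B_t}$.

We prove (4) conditional on each realization of query $t$. This conditioning does not change the joint law of $X$ and the offers. If the size is $d$, write $O=O_t(d)$, so that $X_t=X+d$ on $O$ and $X_t=X$ outside $O$.

*Case 1: the query is inactive, or $d>1-b$, or $P(O\cap\{X=0\})=0$.* Almost surely no empty knapsack becomes light or medium, so $w(X_t)\le w(X)$. Then (4) follows from $\mathbb Ew(X)=\gamma(A+\lambda B)$ and $A\le\lambda$.

In the remaining cases, (2) shows that $O$ contains $\{0<X\le1-d\}$.

*Case 2: $b<d\le1-b$.* On $O$ we have $X_t>b$, so $O$ contributes at most $\gamma\lambda$ to the expectation. Since $O$ contains all outcomes where $X$ is light, its complement contributes at most $\gamma\lambda B$.

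*Case 3: $d\le b$.* Now $O$ contains all outcomes where $X$ is light or medium, so its complement contributes nothing. The outcomes where $X$ is medium contribute at most $\gamma\lambda B$. The rest of $O$ has weight at most 1 and probability at most $\gamma(1-B)\le\gamma\lambda$. ∎

### B.2. Proof of Theorem 3

Suppose the first $t\ge0$ steps are well defined. It suffices to show $P(X_t=0)\ge\gamma$.

Every offer has probability $\gamma$, so $\mathbb EX_t=\gamma\sum_{\tau\le t}\sum_d d\,p_\tau(d)\le\gamma$. Also $\gamma(B_t+2C_t)=P(X_t>b)+P(X_t>1-b)$. The average of $B_t+2C_t$ over $b\in(0,\frac12]$ is therefore

$$\frac2\gamma\int_0^1P(X_t>x)\,dx=\frac{2\,\mathbb EX_t}{\gamma}\le2.$$

Choose $b$ with $B_t+2C_t\le2$. By Lemma 3,

$$\frac{P(X_t>0)}\gamma=A_t+B_t+C_t\le e^{-B_t}+\frac{B_t}2+1\le2+e^{-2}.$$

The last step holds because $B_t\in[0,2]$, and the convex function $e^{-x}+x/2+1$ takes the values 2 and $2+e^{-2}$ at the endpoints. Hence $P(X_t=0)\ge1-\gamma(2+e^{-2})=\gamma$. ∎

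### B.3. Proof of Theorem 4

The instance and argument are those of JMZ, who credit a referee with the suggestion behind the argument. Fix $\varepsilon\in(0,\frac12)$ and $n\ge2$. The queries are, in order:

- one query of size $\varepsilon$, always active;
- $n$ middle queries of size $\frac12+\varepsilon$, each active with probability $q=\dfrac{1-2\varepsilon}{n(1/2+\varepsilon)}$;
- one query of size 1, active with probability $\varepsilon$.

The expected total size is 1. For a feasible policy with guarantee $\gamma$, the following three events are disjoint.

1. Some middle query is served. No two of them fit together, so this has probability at least $\gamma nq$.
2. The first query is served and no middle query is active. By independence, this has probability at least $\gamma(1-q)^n$.
3. The knapsack is empty when the last query arrives. That query fits only in this event, so it has probability at least $\gamma$.

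Thus $\gamma\,(nq+(1-q)^n+1)\le1$. As $n\to\infty$ and $\varepsilon\to0$, the factor in parentheses tends to $3+e^{-2}$. This proves the first statement, and the second follows from Section 2.2. ∎
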